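# The Worst Case of the Lerchs–Grossmann Algorithm under Fixed-Order, Fair and Random Merger Rules

Claude

*Autonomous unpublished manuscript*

We study the number of iterations of the Lerchs–Grossmann algorithm (LG algorithm) for the maximum-closure problem when merger arcs are chosen without distance labels. If the arcs are scanned in a fixed order, then for a suitable order the algorithm needs $2^{\Omega(n)}$ iterations on simple acyclic graphs with $n$ nodes and $O(n)$ arcs. In contrast, a uniformly random choice of merger arc needs only $(nm)^{O(\sqrt n)}$ expected iterations on every graph with $m$ arcs, whatever the weights. A similar bound holds for every rule that never passes over an arc too often. The exponent $\sqrt n$ is correct up to logarithmic factors: on graphs with polynomially many arcs, parallel arcs allowed, the random rule can need $2^{\Omega(\sqrt n/\log n)}$ iterations. The same bounds hold for the primal simplex method for maximum flow on closure graphs, where the random rule is Random-Edge.

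**Keywords:** maximum-closure; open-pit mining; maximum-flow; pseudoflow; Random-Edge

## 1. INTRODUCTION

We address here the worst-case complexity of the algorithm that Lerchs and Grossmann [15] proposed for the design of open-pit mines. It solves the following problem, which is equivalent to a minimum-cut problem [18].

**Problem Name:** *Maximum-closure Problem*
**Instance:** *A directed graph $G=(V,A)$ with a weight $b_v$, of either sign, on each node.*
**Optimization Problem:** *Among the node sets that no arc leaves, find one of largest total weight.*

The algorithm classifies nodes as strong or weak, and each iteration processes a *merger arc* from a strong node to a weak one. It does not say which merger arc to take. Hochbaum [12] proved that every choice gives $O(nM^+)$ iterations for integer weights, where $M^+$ is the sum of the positive weights. She also gave a rule, based on distance labels, that needs $O(mn)$ iterations. The tightness examples in [12] have $M^+=O(n)$. They leave open whether labels are needed, or whether the original algorithm is already polynomial.

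We consider four kinds of rules that use no labels.

- The *first-arc rule* selects the first merger arc in a fixed list.
- The *sweep rule* passes repeatedly through a fixed list, and selects each arc that is a merger arc when its turn comes.
- The *random rule* selects a merger arc uniformly at random.
- A rule is *$K$-fair* if, in any run of consecutive iterations in which an arc is not selected, that arc is a merger arc at most $K$ times. Selecting the merger arc that was least recently selected is an $m$-fair rule.

Our lower bounds use the usual start, in which every node is a branch by itself.

**Theorem 1.** *(a) For every even $n\ge4$ there is a simple acyclic instance with $n$ nodes and $2n-4$ arcs, and a list of its arcs, on which the first-arc rule takes $2^{n/2}-2=M^+-1$ iterations.*

*(b) For every $k\ge2$ there is a simple acyclic instance with fewer than $13k$ nodes and $O(k)$ arcs, and a list of its arcs, on which the sweep rule takes at least $2^k-1$ iterations.*

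**Theorem 2.** *For all real weights and every initial normalized tree, a $K$-fair rule with $K\ge1$ takes $(nK)^{O(\sqrt n)}$ iterations. The random rule takes $(nm)^{O(\sqrt n)}$ iterations, both in expectation and with probability at least $1-2^{-n}$.*

**Theorem 3.** *For all large $k$ there is an instance with $O(k^2\log^2k)$ nodes and $O(k^3\log^4k)$ arcs, having parallel arcs and directed cycles, on which the random rule takes at least $2^k-1$ iterations with probability $1-2^{-\Omega(k)}$.*

No rule takes more than $2^n$ iterations, so the worst case of both fixed-order rules is $2^{\Theta(n)}$. Over graphs with $n$ nodes and at most $n^2$ arcs, parallel arcs allowed, the worst expected number of iterations of the random rule lies between
$$2^{\Omega(\sqrt n/\log n)}\quad\text{and}\quad 2^{O(\sqrt n\log n)}.$$
All three theorems also hold for the simplex variant of Section 2.2. The weights in the lower bounds have $O(n)$ bits.

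Section 2 describes the algorithm and Section 3 reviews earlier work. Section 4 proves the upper bound. Section 5 shows how closure graphs simulate a binary counter and proves Theorem 1. Section 6 proves Theorem 3.

## 2. THE LG ALGORITHM

### 2.1. Notation

The *mass* of a node set $X$ is $b(X)=\sum_{v\in X}b_v$. The LG algorithm treats zero mass as it treats negative mass. This is the same as subtracting an infinitesimal from every weight, which we do throughout. Thus no nonempty set has mass zero.

We describe normalized trees by flows, as in [13]. A *state* is a forest $F\subseteq A$ with a flow that is positive on $F$ and zero elsewhere. The *excess* of $v$ is $b_v$ plus its inflow minus its outflow. Each tree of $F$, called a *branch*, must contain exactly one node of nonzero excess, its *root*. A branch and its nodes are *strong* if that excess is positive, and *weak* otherwise. This is the *status* of a node.

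We call an arc *open* if it is in $F$ and *closed* otherwise. A path is open if all its arcs are, and its nodes then have the same status. An arc is *eligible* if it is a merger arc. We write $E$ for the mass of the strong nodes, which equals the total positive excess. The usual start is $F=\emptyset$.

### 2.2. An Iteration

An iteration adds an eligible arc to $F$. This creates a path from a strong root to a weak root, and the LG algorithm sends the whole excess of the strong root along it. An arc pointing forward carries whatever arrives. An arc pointing backward passes at most its current flow. If more arrives, the arc is removed and the surplus stays at its head, which becomes the root of a new strong branch. When no arc is eligible, the strong nodes form a maximum closure.

The *simplex variant* sends the same amount along the entire path: the minimum of the excess, the deficit and the flows on backward arcs. From the usual start, this is the primal simplex method for maximizing the net outflow of the positive nodes, subject to nonnegative flows and to each excess being zero or of the sign of its node's weight. Indeed, the dual prices are 1 on strong nodes and 0 on weak nodes, so the improving variables are exactly the eligible arcs. The random rule is therefore Random-Edge.

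Our proofs use the following properties, which both variants share.

**Lemma 1.** *(i) If an open directed path ends at $v$, then after the next iteration either the path is still open or $v$ is strong.*

*(ii) If $v$ is strong, the set of nodes that reach $v$ by open directed paths has positive mass. If $v$ is weak, the set of nodes so reached from $v$ has negative mass. Both sets include $v$.*

*(iii) Each iteration decreases $E$ and creates no weak root. If no weak root disappears, and $w$ is weak before and after the iteration, then the flow on each arc at $w$ changes by at most the decrease in $E$.*

**Proof.** (i) The head of a removed arc is strong afterward. Apply this to the last removed arc of the path.

(ii) No flow enters the first set, and its excesses are nonnegative. No flow leaves the second, and its excesses are nonpositive.

(iii) A positive amount reaches the weak root, and no other negative excess is created or changed. If that root stays weak, this amount is the decrease in $E$. If $w$ lies on the path and stays weak, no arc beyond $w$ is removed, so the same amount passes through $w$. ∎

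By (iii) no set of strong nodes recurs, which gives the bound $2^n$.

## 3. LITERATURE REVIEW

Maximum flow with polynomially bounded integer capacities can be computed in almost-linear time [3]. Our subject is instead the behavior of the classical tree methods. The LG algorithm led to the pseudoflow algorithm [13]. Its strongly polynomial variants rely on labels, as does the simplex rule of Goldfarb and Hao [8]. For the Boykov–Kolmogorov algorithm, another tree method, the recent bound in [17] is pseudopolynomial.

Exponential simplex paths go back to Klee and Minty [14] and, for network problems, to Zadeh [20]. The recursion in Theorem 1(a) is of that type. The sweep rule is the analogue of Cunningham's rule, which Avis and Friedmann [1] showed to be exponential on general linear programs.

For Random-Edge, Matoušek and Szabó [16] and Hansen and Zwick [11] proved superpolynomial lower bounds on abstract cubes. Friedmann, Hansen and Zwick [5] proved a bound of $2^{\Omega(d^{1/4})}$ on linear programs of size $d$ arising from Markov decision processes. They treated two other randomized rules on shortest-path problems in [6]. We take from [5] the idea of driving a binary counter with long chains of pivots that act as reliable delays. The general upper bounds for Random-Edge, such as those in [7], are exponential.

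We also use the simulation of monotone circuits by flows with powers of two [9], the choice of a thin layer as in [4], and the picture of cars parking on a tree [10]. The following result is due to Goemans; see Radzik [19].

**Lemma 2.** *Let $c\in\mathbb R^n$ and $y_1,\dots,y_r\in\{-1,0,1\}^n$ satisfy $0<y_{i+1}\cdot c\le\frac12\,y_i\cdot c$ for all $i<r$. Then $r=O(n\log n)$.*

## 4. A SUBEXPONENTIAL UPPER BOUND

We show that in almost every long block of iterations, $E$ is close to the optimum of a graph obtained by deleting at most $\sqrt n$ nodes. There are few such optima, and $E$ cannot stay near any one of them for long.

**Proof of Theorem 2.** Consider first a $K$-fair rule. Put $Q=n(K+1)+1$ and $q=\lceil\sqrt n\,\rceil$. For an interval $I$ of consecutive states, let $W(I)$ be the set of nodes that are weak throughout $I$.

*Growing the weak set.* Let $(v,w)$ be an arc with $w\in W(I)$. If it is selected within $I$, then $v$ is weak for the rest of $I$, by Lemma 1(i). By fairness, $v$ is therefore strong in at most $K+1$ states of $I$. Hence there is a subinterval $I'$ with $|I'|+1\ge(|I|+1)/Q$ such that $W(I')$ contains $W(I)$ and the tails of all arcs entering $W(I)$.

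Divide the run into blocks of $2Q^q$ iterations. Discard the incomplete last block, and the at most $n$ blocks in which a weak root disappears. Fix a remaining block, with states $I_0$, and let $\Delta$ be the decrease of $E$ over it.

The step above gives nonempty intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_q$. For some $j<q$, the sets $W=W(I_j)$ and $W'=W(I_{j+1})$ differ in a set $D=W'\setminus W$ of at most $\sqrt n$ nodes.

*Little flow crosses the layer.* An arc with exactly one end in $W(I_i)$ carries no flow in some state of $I_i$, namely one in which its other end is strong. By Lemma 1(iii), it carries at most $\Delta$ throughout $I_i$. Fix a state of $I_{j+1}$. Fewer than $n$ arcs are open, so the arcs crossing the boundary of $W$ or of $W'$ carry at most $n\Delta$ in total.

Let $z(D)$ be the maximum-closure value of $G-D$. No arc goes from $V\setminus W'$ to $W$, so $V\setminus W'$ is a closure of $G-D$. It contains all strong roots and no weak root. The mass of any set is its excess plus its net outflow, and hence $z(D)\ge E-n\Delta$. Conversely, a closure of $G-D$ has excess at most $E$ and sends flow only into $D$. Hence $z(D)\le E+n\Delta$. If $E_0$ is the value of $E$ at the start of the block, we obtain
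$$|E_0-z(D)|\le(n+1)\Delta. \tag{1}$$

*Counting the blocks.* Consider the blocks with a given $D$. At most two of them have $z(D)$ between their initial and final values of $E$. By (1), along the earlier blocks the gap $|E_0-z(D)|$ is multiplied each time by at most $1-1/(n+1)$. Along the later blocks it is multiplied each time by at least $1+1/(n+1)$.

Every gap is a difference of two masses. Lemma 2, applied to every $(n+1)$st gap in the appropriate order, shows that there are $O(n^2\log n)$ such blocks. There are at most $(n+1)^{\sqrt n}$ sets $D$. The number of iterations is thus
$$O\big(Q^q\,(n+1)^{\sqrt n}\,n^2\log n\big)=(nK)^{O(\sqrt n)}.$$

*The random rule.* An eligible arc is selected with probability at least $1/m$. Take $K=\lceil m(2n+\ln m)\rceil$. A union bound over the arcs and the at most $2^n$ starting iterations shows that the run fails to be $K$-fair with probability at most $m2^ne^{-K/m}\le2^{-n}$. Such runs add at most 1 to the expectation. ∎

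## 5. CLOSURE GRAPHS AS CIRCUITS

### 5.1. Gates

From now on the weights are distinct integers of the form $\pm2^r$. A node is *lighter* than another if its weight is smaller in absolute value. Lemma 1(ii) gives:

(∗) *A strong negative node is reached by an open directed path from a positive node at least as heavy. A weak positive node has an open directed path to a negative node at least as heavy.*

Some nodes are designated as *gates*, and all other nodes are lighter than all gates. Positive gates are AND gates and negative gates are OR gates. A *link* is a simple directed path between two gates with no gate in its interior.

**Definition.** *The instance is a **circuit** if every link either ends at an OR gate lighter than its start, or starts at an AND gate lighter than its end. The link **belongs** to that lighter gate, and its other end is an **input** of the gate.*

We write $z=\mathrm{OR}(u,v)$ for a negative gate with arcs $(u,z),(v,z)$. We write $z=\mathrm{AND}(u,v)$ for a positive gate with arcs $(z,u),(z,v)$.

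**Lemma 3.** *In a circuit:*

*(a) An OR gate is strong if and only if it has an open link from a strong input. An AND gate is weak if and only if it has an open link to a weak input.*

*(b) A strong OR gate stays strong as long as none of its strong inputs becomes weak. A weak AND gate stays weak as long as none of its weak inputs becomes strong.*

**Proof.** (a) Sufficiency is clear. Let $z$ be a strong OR gate, and cut the path given by (∗) into links. If the last link does not belong to $z$, it belongs to a lighter AND gate. A link ending at an AND gate belongs to a still lighter AND gate. The path would thus start at a gate lighter than $z$, a contradiction. The AND case is symmetric.

(b) Apply Lemma 1(i) to the link given by (a). ∎

So while its inputs keep their status, a gate changes status at most once, and only when an arc of one of its own links is selected. An AND gate without inputs is always strong, and an OR gate without inputs is always weak.

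**Proof of Theorem 1(a).** Let $n=2k+2$. For $0\le i\le k$ take gates $\alpha_i,\omega_i$ of weights $2^i,-2^i$, where for $i<k$
$$\alpha_i=\mathrm{AND}(\alpha_{i+1},\omega_{i+1}),\qquad\omega_i=\mathrm{OR}(\alpha_{i+1},\omega_{i+1}).$$
List the arcs of lighter pairs first.

Suppose that each pair has one strong and one weak member. Call pair $i<k$ *wrong* if $\alpha_i$ is strong. A wrong pair has two eligible arcs, and the other pairs have none. Initially all $k$ pairs are wrong.

The rule selects an arc of the lightest wrong pair $i$, which gives both its members the same status. By Lemma 3, all lighter gates then have that status too. So the rule next selects the other eligible arc of pair $i$, after which $\alpha_i$ and $\omega_i$ have exchanged status.

The arc from the newly strong member to $\omega_{i-1}$ was closed before these two iterations, because its ends differed in status. It has not been selected since. Thus $\omega_{i-1}$ is now weak, and likewise $\alpha_{i-1}$ is strong. By induction all lighter pairs are wrong again. The wrong pairs therefore count down in binary, which takes $2(2^k-1)=M^+-1$ iterations. ∎

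### 5.2. A Binary Counter

The counter has an AND gate $x_k$ and an OR gate $y_k$ without inputs, followed by levels $k-1,\dots,0$. With $X=x_{i+1}$ and $Y=y_{i+1}$, level $i$ consists of
$$\begin{aligned}
a_i&=\mathrm{AND}(X,[Y]), & a_i'&=\mathrm{OR}(Y,[X]),\\
d_i&=\mathrm{OR}(a_i,Y), & d_i'&=\mathrm{AND}(a_i',X),\\
t_i&=\mathrm{OR}(d_i,[d_i']), & t_i'&=\mathrm{AND}(d_i',[d_i]),\\
x_i&=\mathrm{AND}(X,t_i), & y_i&=\mathrm{OR}(Y,t_i').
\end{aligned}$$
Here and below, each gate is lighter than all gates defined before it.

Brackets mark links whose opening we shall delay. Those of $a_i,a_i'$ are the *carry links*, and those of $t_i,t_i'$ are the *timers*. Each leads from an AND gate, its *entry*, to an OR gate, its *exit*. The unbracketed links are single arcs, called *plain*.

A gate is *settled* if its inputs are settled and none of its plain arcs is eligible. As long as no other link opens, a settled gate stays settled. Proceeding from heavy to light, each gate then needs at most one selection to settle.

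Each row above is a pair. A pair is $+$ if its first gate is strong and its second weak, and $-$ in the opposite case. For $0\le\tau<2^k-1$, let $\ell(\tau)$ be the position of the lowest zero bit of $\tau$. We describe a level by the signs of its four pairs.

- In the *rest state* $\tau$, a level is $(+,+,+,+)$ if its bit in $\tau$ is 0, and $(-,-,+,+)$ if its bit is 1.
- In the *pulse state* $\tau$, level $\ell(\tau)$ is $(-,-,-,-)$, the lower levels are $(-,+,+,-)$, and the higher levels are as at rest.

**Lemma 4.** *Start in rest state $\tau$, let $\ell=\ell(\tau)$, and suppose that no carry link of a higher level with bit 0 opens.*

*(a) The levels above $\ell$ do not change, and no level changes until a carry link of level $\ell$ opens. The gates $a_\ell,d_\ell,t_\ell$ stay strong until the carry link of $a_\ell$ opens. The gates $a'_\ell,d'_\ell,t'_\ell$ stay weak until that of $a'_\ell$ opens.*

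*(b) After both have opened, and until a timer of level $\ell$ opens, settling yields pulse state $\tau$.*

*(c) After both timers have then opened, and provided that no lower carry link is open, settling yields rest state $\tau+1$.*

**Proof.** Apply Lemma 3 from heavy gates to light ones. At rest, the only links of the counter from a strong gate to a weak gate are the carry links of the zero bits. This gives (a).

Once both carry links of level $\ell$ are open, its first two pairs are $-$ and remain so. Its third pair is $-$ until a timer opens, so its fourth settles to $-$. A level whose pair $(X,Y)$ is $-$ settles to $(-,+,+,-)$, whatever the state of its bracketed links. This gives (b).

The timers make $(t_\ell,t_\ell')$, and hence $(x_\ell,y_\ell)$, equal to $+$. A level with $(X,Y)$ equal to $+$ and no open carry link settles to $(+,+,+,+)$. This gives (c). ∎

### 5.3. The Sweep Rule

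**Proof of Theorem 1(b).** Let all timers, and the carry links of level 0, be single arcs. Put $c_1=d_0'$ and $c_j=\mathrm{AND}(c_{j-1},d'_{j-1})$ for $2\le j<k$.

A carry link of level $j\ge1$, with entry $u$ and exit $w$, is a path $(u,g,w)$ through a positive non-gate node $g$. It has its own gate $e=\mathrm{OR}(x_0,c_j,d_j')$ and an additional arc $(g,e)$.

This is a circuit with $13k-4$ nodes. It is acyclic: order the AND gates from light to heavy, then the nodes $g$, then the OR gates from heavy to light.

A pass has four phases. Within each item of a phase, heavier gates come first.

1. The first arc of each carry link.
2. The plain arcs of $a_i,a_i',x_i,y_i$, together with the arcs $(Y,d_i)$ and $(d_i',X)$; then the arcs of the $c_j$; then the arcs $(c_j,e)$ and $(d_j',e)$.
3. The arcs $(g,e)$; then the arcs $(g,w)$.
4. The remaining arcs of the counter; then the arcs $(x_0,e)$.

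The list starts with Phase 4. We claim that before Phase 1 of pass $\tau=0,1,\dots,2^k-2$, the counter is in rest state $\tau$, all gates $e$ are strong, and at each level $j\ge1$:

- if bit $j$ is 1, then $(g,e)$ is closed;
- if bit $j$ is 0, then $(u,g)$ is closed, and $(g,w)$ is open exactly when $j=\ell(\tau)$.

The initial Phase 4 establishes this for $\tau=0$. Assume it for $\tau$, and put $\ell=\ell(\tau)$.

At a level $j>\ell$ with bit 0, the node $g$ is strong by (∗), so Phase 1 selects nothing there. It then opens both carry links of level $\ell$, by Lemmas 1(i) and 3(a).

Phase 2 produces the pulse state, except possibly at the gates $t_i,t_i'$ with $i<\ell$, whose status does not matter here. Now $x_0$ is weak, and $c_j$ is strong exactly when bits $0,\dots,j-1$ of $\tau+1$ are all 1. Consider Phase 3 at a level $j\ge1$.

- If bit $j$ of $\tau+1$ is 1, then $d_j'$ and $e$ are strong, so $(g,e)$ stays closed. For $j=\ell$ it was closed at the start of the pass, since $g$ was weak and $e$ was strong.
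- If $j<\ell$, then $u$ and $e$ are weak and $w$ is strong. Since $(g,e)$ is closed, $g$ is strong by (∗), so $(u,g)$ is closed. Now $(g,e)$ is selected and $g$ becomes weak, so $(g,w)$ is closed as well.
- If $j>\ell$, bit $j$ is 0 and $c_j$ is weak, then $e$ is weak. After $(g,e)$ is examined, $g$ is weak, so $(g,w)$ is not selected.
- Otherwise $j=\ell(\tau+1)$. Then $e$ and $g$ are strong and $(g,w)$ is selected. It stays open by Lemma 1(i).

Phase 4 opens the timers of level $\ell$, produces rest state $\tau+1$, and makes every $e$ strong. This proves the claim. Each pass contains an iteration, and the theorem follows. ∎

## 6. THE LOWER BOUND FOR THE RANDOM RULE

Under the random rule we cannot control when an arc is examined. We make each bracketed link a long path that can only open gradually. A pulse of level $\ell$ closes again the middle part of each higher carry link that has not yet opened. Shortly before a carry link is due, its outer parts are opened on purpose.

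### 6.1. The Construction

Put
$$C=1000,\quad h=\lceil2\log_2k\rceil,\quad U=C^5hk,\quad B=C^4hU.$$

A *rail* is a sequence $v_{-p},\dots,v_0,\dots,v_q$ from an entry $v_{-p}$ to an exit $v_q$. It has *forward arcs* $(v_{r-1},v_r)$, and *back arcs* $(v_r,v_{r-1})$ for all $r\ne0$. Interior nodes with $r<0$ are *left* nodes and are positive. The other interior nodes are *right* nodes. They are negative and heavier than all left nodes. The forward arcs up to $v_0$ form the *left half*, and the rest form the *right half*.

Each timer is a rail with $p=2U$ and $q=0$. Each carry link of level $j$ is a rail whose forward arcs are divided, from $v_0$ outward, into *stages* $0,\dots,j$:

| Stage $s\le j$ | Left arcs | Right arcs |
|---|---|---|
| $s=0$ | $B$ | $0$ |
| $s=1$ | $CU$ | $C^2U$ |
| $2\le s\le h$ | $C^3U$ | $C^3U$ |
| $h<s<j$ | $1$ | $1$ |
| $s=j>h$ | $k$ | $k$ |

The forward arcs of stages above $h$ are *guards*. For $i<j$, *junction* $i$ consists of the left node $u$ and the right node $w$ that separate stages $0,\dots,i$ from the others. At junction 0 we have $w=v_0$.

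A *tap* at this junction, driven by a pair of gates $(z,z')$, consists of two gates. The *drain* is $e=\mathrm{OR}(z)$, with an additional arc $(u,e)$. The *feed* is $e'=\mathrm{AND}(z')$, with an additional arc $(e',w)$. A drain is *active* when weak, and a feed is active when strong. Tap gates are the lightest gates.

Every junction $i$ has a *pulse tap*, driven by $(t_i,t_i')$. Junctions $i\in\{1,h\}$ also have a *release tap*, driven by the new pair
$$\mathrm{OR}(d_i,\dots,d_{j-1}),\qquad\mathrm{AND}(d_i',\dots,d_{j-1}').$$

No back arc leads from the right half to the left half. The links through a rail therefore go from entry to exit, from entry to a drain, or from a feed to the exit. So the instance is a circuit.

Guards get *rate* $\varepsilon=1/(C^3U)$, other forward arcs get rate 1, and all remaining arcs get rate $R=C^5h$. An arc of rate $\rho$ is present in $\rho/\varepsilon$ parallel copies, and we call it open if one copy is. A rail has at most $2B$ nodes. Hence $n=O(kB)=O(k^2\log^2k)$ and $m=O(kBR/\varepsilon)=O(k^3\log^4k)$.

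We run the algorithm in continuous time, selecting each eligible arc at its rate. The resulting sequence of iterations is that of the random rule.

### 6.2. The Behavior of a Rail

Open directed paths along a rail are monotone, since $F$ is a forest. Property (∗) gives two facts.

(L) *A weak left node has an open path along the rail to $v_0$, to an active drain, or to the entry.*

(R) *A strong right node is reached by an open path along the rail from an active feed, from the entry, or from the exit.*

**Lemma 5.** *An eligible arc of the left half is followed by open forward arcs up to $v_0$ or up to the node of an active drain. An eligible arc of the right half is preceded by open forward arcs starting at the entry or at the node of an active feed. In particular, each side of a stage, and each timer, has at most one eligible forward arc.*

**Proof.** Apply (L) to the head of the arc, or (R) to its tail. The path obtained cannot contain the other end of the arc, which has the opposite status. ∎

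**Lemma 6 (Reset).** *Suppose that the entry, the exit and the tap gates keep their status, and that either*

*(i) junction $i$ has an active drain and an active feed, and no tap gate at a smaller junction is active; or*

*(ii) the entry is weak, the exit is strong, and no tap gate is active.*

*Then after at most $2B$ steps, each available at rate at least $R$, all forward arcs of stages $0,\dots,i$ (in case (ii), of the whole rail) are closed, and the left nodes of that part are weak.*

**Proof.** By (R) and Lemma 1(i), strong right nodes stay strong. If the part in question has a weak right node, take the outermost one. The arc into it from its outer neighbor, or from the feed, is eligible, and selecting that arc makes the node strong. So all right nodes of the part become strong.

From then on $v_0$ is strong. By (L) and Lemma 1(i), weak left nodes stay weak. The symmetric argument makes all left nodes of the part weak.

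The arc into $v_0$ is now closed. Suppose another left forward arc of the part were open. The path that (L) gives from its head would have to go inward, where $v_0$ and all drains are strong. This is impossible. The right side is symmetric, using (R). ∎

**Lemma 7 (Advance).** *Suppose that the entry is strong and the exit is weak until the rail opens.*

*(a) While no tap gate is active, the left half opens from $v_0$ outward: its innermost closed arc is eligible, and the arcs inside that arc stay open.*

*(b) Suppose that the pair driving a tap at junction $i\ge1$ stays $-$, that stage $i$ keeps a closed arc on each side, and that no other tap gate at a junction $\ge i$ is active. Then the links from the entry to its drain and from its feed to the exit open from the tap outward, in the same sense. Once such a link is open, its gate is inactive, and the link stays open while the driving pair is unchanged.*

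*(c) Suppose that the left half and all right stages above 1 are open, and that the feed at junction 0 is inactive. Then right stage 1 opens from $v_0$ outward until the rail is open, whatever the taps do later.*

**Proof.** (a) By (R), or by the hypothesis if $v_0$ is the exit, $v_0$ is weak until the left half is open. Lemma 1(i) preserves the open path into $v_0$. The tail of the preceding arc is strong, by (L) or because it is the entry.

(b) While the drain is weak, Lemma 1(i) preserves the open final segment of its link. The tail of the preceding arc is strong, because the path in (L) can neither cross stage $i$ nor end at a strong gate.

While the feed is strong, (R) shows that every strong node at or beyond the right node of the junction is reached from this feed by open arcs. These nodes form an initial segment, and they stay strong by Lemma 1(i). The next arc is eligible. The last assertion follows from Lemma 3.

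(c) Let $w$ be the outer end of right stage 1. By Lemma 1(i), $w$ stays joined to the exit, and so is weak until the rail opens. The arc from the feed into $v_0$ is closed, and cannot be selected while $v_0$ is strong. By (R), each strong node between $v_0$ and $w$ is therefore reached from the entry. By Lemma 1(i), it is still strong after the next iteration. Inductively, these nodes form a growing initial segment, and the arc following it is eligible. ∎

### 6.3. The Schedule

The *accumulated rate* of a class of iterations is the time integral of their total rate. By the random time change for counting processes [2], bounds on the accumulated rate give the corresponding Poisson tail bounds on the number of iterations. Since $U^2/B=Ck$ and $RU=CB$, each use of the following estimates fails with probability at most $16^{-k}$.

(E1) Let $\mu\le2B$. Accumulated rate at most $\mu$ gives fewer than $\mu+U$ iterations. Accumulated rate at least $\mu$ gives more than $\mu-U$.

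(E2) A task of at most $2B$ steps, each available at rate at least $R$, ends within time $U/20$.

Estimate (E2) covers Lemma 6. It also covers the settling of the counter together with the taps of any one rail and their driving pairs.

Let $\sigma_0=0$. *Tick* $\tau$ lasts from $\sigma_\tau$ to the moment $\sigma_{\tau+1}$ at which both carry links of level $\ell(\tau)$ have opened anew. The interval
$$[\sigma_\tau+B-U,\ \sigma_{\tau+1}+4U]$$
is a *transition of level* $\ell(\tau)$. The interval $[0,4U]$ counts as a transition of level $k$. A carry rail is *waiting* from time 0, or from a complete reset as in (T3) below, until it opens.

**Lemma 8.** *With probability $1-2^{-\Omega(k)}$, the following hold for all $\tau<2^k-1$, where $\sigma=\sigma_\tau$ and $\ell=\ell(\tau)$.*

*(T1) During $[\sigma+4U,\sigma+B-U]$ the counter is in rest state $\tau$, the pairs driving the taps are settled, and taps driven by $+$ pairs are inactive.*

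*(T2) The two carry links of level $\ell$ open after $\sigma+B-U$. They do so by $\sigma+B+5U$ if $\ell=0$, and by $\sigma+B+(C^2+C+6)U$ otherwise. No other waiting rail opens in this tick.*

*(T3) Within $[\sigma_{\tau+1},\sigma_{\tau+1}+U]$, each carry rail of level below $\ell$ has a moment at which all its forward arcs are closed. Each waiting rail of level above $\ell$ has a moment at which all forward arcs of stages $0,\dots,\ell$ are closed.*

Thus a transition lasts at most $10U$ if its level is 0, and at most $2C^2U$ in any case.

An *epoch* of stage $s$ on a waiting rail runs from one reset of that stage in (T3), or from time 0, to the next reset or to the opening of the rail. It meets at most three transitions of level at least $s-1$: one at each end and one in between.

Consider a rail of level $j$, and let $i\in\{1,h\}$ with $i<j$. Its stages above $i$ are *released* at the end of the transition of level $i$ that makes bits $i,\dots,j-1$ all equal to 1. At that point the rail is due in $2^i$ ticks.

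**Lemma 9.** *With probability $1-2^{-\Omega(k)}$, every waiting rail has the following properties, where $j$ is its level.*

*(S0) From its reset in tick $\tau$ until $\sigma_\tau+B-U$, stage 0 contains a closed arc.*

*(S1) From its reset until the next transition of level at least 1 begins, each side of stage 1 accumulates rate at most $14U$ and contains a closed arc.*

*(S2) Each side of a stage $2\le s\le h$ contains a closed arc until the stage is released.*

*(S3) If $j>h$, each side of stage $j$ contains a closed arc until the stage is released.*

We prove the two lemmas together. Consider the first moment at which an assertion of either lemma is violated. All assertions are available up to that moment. We show that a violation requires the failure of one of $2^kk^{O(1)}$ estimates, each of which fails with probability at most $16^{1-k}$. A union bound then proves both lemmas.

**Proof of Lemma 9.** The pairs driving junction $i$ depend only on levels $\ge i$. By (T1) and Lemmas 3 and 4, a tap gate at junction $i$ can be active only in a transition of level $\ge i$, or, for a release tap, after its release.

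Property (S0) follows from Lemma 5 and (E1).

For $s\ge1$, Lemma 5 shows that an arc of stage $s$ is eligible only if a tap gate at junction $s-1$ is active, or a whole side of stage $s-1$ is open. For $s=1$ the latter means all of stage 0.

In the period of (S1), these conditions can hold only in the last $4U$ of one transition and in one transition of level 0. So the accumulated rate is at most $14U$, and fewer than $15U$ arcs open on each side.

For $2\le s\le h$, induction on $s$ confines the conditions to three transitions per epoch. Fewer than $6C^2U+U<C^3U$ arcs open on each side, which proves (S2).

For (S3), fix a waiting period and a side, and consider the time before release. The epochs of stages $h+1,\dots,j$ form a binary tree under inclusion. Its root is the single epoch of stage $j$.

By Lemma 5 and (S2), a selected guard is the first closed arc beyond some junction $i\ge h$ that has an active tap gate. Charge the selection to the current epoch of stage $i+1$. The charges to one epoch have accumulated rate at most $6C^2U\varepsilon=6/C$.

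Call an epoch *used* if an arc of its stage is selected in it. Suppose that all $k$ guards of stage $j$ are selected. Let $T$ be the connected set of used epochs that contains the root, and let $z=|T|$.

When a guard is selected, all stages between it and the charged junction are open, so their current epochs are used. Every selection in an epoch of $T$ is therefore charged to an epoch of $T$. Hence $T$ receives at least $z-1+k$ charges.

For a fixed subtree with $z$ vertices, the number $N$ of charges satisfies $\mathbb E\,16^N\le e^{90z/C}$. At most $4^z$ such subtrees contain the root. The probability that (S3) fails is thus at most
$$\sum_{z\ge1}4^ze^{90z/C}16^{1-z-k}\le16^{1-k}.\qquad∎$$

**Proof of Lemma 8.** For $\tau=0$, settling from $F=\emptyset$ gives (T1). We follow tick $\tau$ from (T1) onward.

*The carry links.* By (S0), no waiting rail opens before $\sigma+B-U$.

Consider a waiting rail of level $j>\ell$. Since bit $\ell$ is 0, no release at a junction $i\le\ell$ has occurred on it. By (S1)–(S3), it has a closed arc beyond junction $\ell$ on each side until the coming transition ends. In particular, it does not open.

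If $\ell=0$, Lemma 7(a) and (E1) open both carry links by $\sigma+B+5U$.

Let $\ell\ge1$. We first show that the stages above 1 of both rails are already open.

- If $\ell>h$, Lemma 7(b) applied at junction $h$ from its release until the transition preceding the release at junction 1. This period has length at least $k^2B/2$. It gives accumulated rate at least $k^2$ for at most $2k+1$ steps per side. So all guards opened, except with probability $e^{-\Omega(k^2)}$.
- If $\ell\ge2$, Lemma 7(b) then applied at junction 1 for a time $B-5U$ in tick $\tau-1$. By (E1), this suffices for the at most $hC^3U+1$ remaining steps per side.

Thus all taps of the two rails are inactive at time $\sigma+4U$. By Lemma 4(a), they remain so until one of the rails opens. By Lemma 7(a), both left halves are open by $\sigma+B+(C+5)U$, unless a rail opens earlier.

Up to that time, right stage 1 has accumulated rate at most $(C+20)U$, by (S1). So fewer than $C^2U$ of its arcs have opened, and neither rail opens earlier. Lemma 7(c) applies to each rail from the moment its left half is open. It finishes the rail within a further time $(C^2+1)U$. This proves (T2).

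*The timers.* In rest state $\tau$, both timers of level $\ell$ have a weak entry and a strong exit. Lemma 6(ii) closes their forward arcs and makes their interior nodes weak.

By (L) and Lemma 1(i), those nodes stay weak while the entry does. By Lemma 5, no forward arc is eligible while the exit is strong. Lemma 4(a) therefore shows that no forward arc of these timers is selected before $\sigma_{\tau+1}$. By Lemmas 5 and 7(a) and (E1), both timers open between $\sigma_{\tau+1}+U$ and $\sigma_{\tau+1}+3U$.

*The pulse.* By Lemma 4(b) and (E2), the pulse state is reached and the taps are settled by $\sigma_{\tau+1}+U/20$. All pairs driving junctions below $\ell$ are then $+$, so those taps are inactive.

A carry rail of level below $\ell$ now has a weak entry and a strong exit, and Lemma 6(ii) resets it.

On a waiting rail of level above $\ell$, both gates of the pulse tap at junction $\ell$ are active. This follows from Lemma 3(a) and the closed arcs found above. Only the at most four gates of its release taps can still change status, each at most once. Among five consecutive intervals of length $U/20$, one is therefore free of changes, and Lemma 6(i) applies in it. This proves (T3).

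*The return to rest.* After their reset, the lower carry links do not open before $\sigma_{\tau+1}+B-U$, by (S0). Once the timers have opened, Lemma 4(c) and (E2) give (T1) for $\tau+1$. ∎

**Proof of Theorem 3.** By Lemma 8, with probability $1-2^{-\Omega(k)}$ there are $2^k-1$ ticks, and each contains an iteration. ∎

### 6.4. Simple Bipartite Graphs

Parallel arcs and cycles can be removed, at the cost of a smaller exponent and a prescribed start.

**Corollary 1.** *There are simple bipartite acyclic instances with $n$ nodes and $O(n)$ arcs, and initial normalized trees, from which the LG algorithm with the random rule takes $2^{\Omega(n^{1/3}/\log^{4/3}n)}$ iterations with probability $1-o(1)$.*

**Proof.** Take the instance of Theorem 3, and put $S=\sum_v|b_v|$ and $H=4S$. Replace each arc copy $\alpha=(u,v)$ by a node $w_\alpha$ of weight $-H$ with arcs $(u,w_\alpha)$ and $(v,w_\alpha)$, and add $H$ to $b_v$. Start with all arcs $(v,w_\alpha)$ open.

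As long as these arcs stay open, contracting them gives a run on the original instance, with the same eligible arcs. In that run all flows, excesses and amounts sent are at most $S$ in absolute value. So each $(v,w_\alpha)$ carries at least $H-2S>S$ and is never removed. The new graph has $O(k^3\log^4k)$ nodes and arcs. ∎

## 7. CONCLUSIONS

The LG algorithm as originally stated is not polynomial, and the choice of merger arc separates three regimes. Scanning the arcs in a fixed order has an exponential worst case. Fair or random selection is always subexponential, and for random selection the exponent $\sqrt n$ is tight up to logarithmic factors when parallel arcs are allowed. The labels of [12] give a strongly polynomial bound.

Two questions remain. For the random rule on simple graphs, our bounds place the power of $n$ in the exponent between $1/3$ and $1/2$. Also, our instances are not geometric block models, and we do not know whether the regular slope constraints of a mine permit the same behavior.
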